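# Memory–Batch Trade-offs in Adversarial Bandits on Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how memory and batching jointly limit regret against an oblivious adversary. With $K$ arms, $T$ rounds, $B$ batches and $W\ge\operatorname{polylog}T$ bits of memory, the minimax expected regret is
$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac TB+\frac{KT}{BW}\Big\}\Big).$$
For Lipschitz rewards on an arbitrary compact metric space, we give a formula in terms of packing numbers. It is tight up to a factor $T^{o(1)}$ once $W$ exceeds a threshold of size $T^{o(1)}$. On $[0,1]^d$ it equals $T^{(d+1)/(d+2)}+T/B+T(BW)^{-1/d}$. The lower bounds allow adaptive batch boundaries, and the upper bounds draw all boundaries at random before play. Deterministic boundaries can be polynomially worse, and we determine their minimax regret to the same precision.

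## 1 Introduction

A bandit learner with little memory cannot keep a score for every action. A learner with few batches cannot react quickly to what it sees. For stochastic rewards, the combined cost of these restrictions is known. Near-optimal regret with $W$ bits takes about $K/W$ batches for $K$ arms (Huang et al., 2026), and about $T^{d/(d+2)}/W$ batches for Lipschitz rewards on $[0,1]^d$ (Lyu and Huang, 2026).

Those algorithms examine the actions one group at a time. This works because a measurement taken now remains valid later, which fails for adversarial rewards. In the adversarial model, even the fully sequential finite-arm problem with polylogarithmic memory was settled only recently (Xing et al., 2026). We ask:

> *What regret can be attained against an adversary when memory and batches are both scarce?*

We answer this for every compact metric space of actions.

**Theorem 1.1 (Informal; see Theorem 3.1).** *Let $N(s)$ be the $s$-packing number of an action space of diameter one. Put $p=1$ if batch boundaries may be random or adaptive, and $p=2$ if they are deterministic. When $W$ exceeds a threshold of size $T^{o(1)}$, the minimax regret is within a factor $T^{o(1)}$ of*
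$$T\sup_{0<s\le1}\min\Big\{s,\ \sqrt{\frac{N(s)}T}+s\Big(\frac{1+N(s)/W}{B}\Big)^{1/p}\Big\}.$$
*For $K$-armed bandits, both the threshold and the factor are polylogarithmic.*

**Contributions.**

(i) **The finite-arm trade-off.** Regret $R$ must satisfy $RBW\gtrsim KT$ unless it is linear in $T$. Together with the known obstacles $\sqrt{KT}$ and $T/B$, this is the only restriction, up to logarithms. Near-optimal regret therefore needs $BW=\widetilde\Omega(\sqrt{KT})$, compared with $K$ for stochastic rewards.

(ii) **Every metric space.** On $[0,1]^d$ the joint term is $T(BW)^{-1/d}$, polynomially smaller than what (i) gives on a grid. In contrast with finite arms, it reaches the optimal regret at the same product $BW\approx T^{d/(d+2)}$ as in the stochastic model.

(iii) **Batch timing.** Boundaries drawn at random in advance are as good as adaptive ones. With deterministic boundaries and polylogarithmic memory, near-optimal finite-arm regret needs $\widetilde\Omega(T)$ batches.

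### 1.1 Technique overview

**Lower bound: rewards that change faster than batches.** The adversary redraws random signs in each block of rounds and slightly favors one region. A block reveals nothing beyond its signs, however often it is sampled. Limited memory discards most of the evidence about the favored region. Few batches prevent the learner from exploiting the signs while they last.

**Upper bound: tests that pay for themselves.** We improve a baseline by a small fraction of its regret, and repeat. Each candidate is tested by betting on it against the baseline, so a successful test has already earned a definite reward. If the baseline has large regret, the best action would succeed in many time windows. A pool of logarithmically many candidates collects a constant fraction of that many successes, whether or not it ever identifies the best action.

Candidates may themselves be learners on smaller cells. Inside a cell of diameter $s$, rewards differ by at most $s$, so the bets can move more slowly. Recursion then gives the dependence on the metric.

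**Random boundaries.** The resulting action distribution changes often, but slowly. We replace a run of small changes by one randomly chosen change, suitably amplified. This preserves expected reward exactly, and rejection sampling preserves the law of the feedback.

## 2 Related work

**Lipschitz bandits and limited adaptivity.** Without resource constraints, adversarial Lipschitz bandits have regret $\widetilde\Theta(T^{(d+1)/(d+2)})$ (Kleinberg, 2004; Podimata and Slivkins, 2021). Feng et al. (2022) study the batched stochastic problem. For $K$ adversarial arms and unrestricted memory, Esfandiari et al. (2021) obtain the rate $\widetilde\Theta(\sqrt{KT}+T/\sqrt B)$ for predetermined batch sizes, and the lower bound $\Omega(T/B)$ in general. Qiao and Wu (2026) consider adversarially imposed batches.

Our conversion to few batches is related to lazy sampling for experts (Geulen et al., 2010), where a switch may follow any observation. Here each boundary must be fixed before its batch starts. Estimating a sum by one random term is the device behind the randomized midpoint method (Shen and Lee, 2019).

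**Memory-constrained online learning.** For experts with full feedback, the optimal regret is $\widetilde\Theta(\sqrt{KT/W})$ when $W\le K$ (Srinivas et al., 2022; Peng and Zhang, 2023; Peng and Rubinstein, 2023). Bandit feedback was studied by Xu and Zhao (2021), Braverman et al. (2026) and Brukhim et al. (2026). Xing et al. (2026) reach $\widetilde O(\sqrt{KT})$ with polylogarithmic memory, which is the finite-arm case $B=T$ of our theorem. They charge exploration to an independent reference learner that runs on a small fraction of the rounds. Our layers follow the same principle.

From Peng and Zhang and from Peng and Rubinstein we take candidate pools and their analysis by a hypothetical insertion of the best action. The latter paper also spends extra memory on parallel groups. Our pool is a form of sample-and-hold (Estan and Varghese, 2003). We also use betting (Orabona and Pál, 2016), dyadic windows (Daniely et al., 2015), online boosting (Beygelzimer et al., 2015) and algorithmic chaining (Cesa-Bianchi et al., 2017).

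**Joint memory and adaptivity constraints.** We use the policy model of Huang et al. (2026) and Lyu and Huang (2026). Their lower bounds count the bits that cross batch boundaries. Ours counts evidence across boundaries chosen by the adversary, using the hide-and-seek argument of Shamir (2014). We know of no earlier tight bound under both constraints for adversarial rewards. Our proofs use only standard probability and information inequalities.

## 3 Model and minimax regret

### 3.1 Batched policies with limited memory

**Rewards.** Let $(\mathcal X,\mathsf d)$ be a compact metric space of diameter one. Before play, the adversary fixes one-Lipschitz functions $f_1,\dots,f_T:\mathcal X\to[0,1]$ and reward laws on $[0,1]$ with these means. In round $t$ the learner plays $A_t$ and observes a fresh reward $Y_t$ with mean $f_t(A_t)$. Noiseless rewards are a special case. Define
$$\mathrm{Reg}_T=\max_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(A_t).$$
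The $K$-armed problem is the space of $K\ge2$ points at mutual distance one.

**Policies.** A policy has a random seed $\omega$, unknown to the adversary, and a state $M_t\in\{0,1\}^W$, with $M_0$ determined by $\omega$. It uses at most $B\le T$ batches, starting from $\tau_0=0$. For $\tau_b<t\le\tau_{b+1}$,
$$\tau_{b+1}=\psi_b(\omega,\tau_b,M_{\tau_b}),\qquad A_t=\phi_{b,t}(\omega,\tau_b,M_{\tau_b}),\qquad M_t=\mathcal U_{b,t}(\omega,M_{t-1},A_t,Y_t).$$
Let $\mathfrak R^{(1)}_T(B,W)$ be the minimax expected regret over all such policies. Let $\mathfrak R^{(2)}_T(B,W)$ be its value over policies whose boundaries depend on neither the rewards nor the seed.

### 3.2 Minimax regret bounds

Let $N(s)$ be the largest size of a subset of $\mathcal X$ with pairwise distances at least $s$. For $p\in\{1,2\}$, put
$$\Psi_p=\sup_{0<s\le1}\min\Big\{s,\ \sqrt{N(s)/T}+s\Big(\frac{1+N(s)/W}B\Big)^{1/p}\Big\}.$$
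The constants $c,C,T_0$ are universal, and $T\ge T_0$ throughout. Unsubscripted logarithms are natural, and a tilde hides powers of $\log T$.

**Theorem 3.1 (Minimax regret under both constraints).** *The following hold for every $\mathcal X$, every $1\le B\le T$ and $p\in\{1,2\}$.*

*(a) If $W\ge\log_2T$, then $\mathfrak R_T^{(p)}(B,W)\ge cT\Psi_p$.*

*(b) If $1\le k\le\log T$ is an integer and $W\ge(\log T)^{Ck}$, then*
$$\mathfrak R_T^{(p)}(B,W)\le(\log T)^{Ck}\,T^{1/k}\cdot T\Psi_p .$$
*In particular, $\mathfrak R_T^{(p)}(B,W)\le\Gamma_TT\Psi_p$ whenever $W\ge\Gamma_T:=\exp(C\sqrt{\log T\log\log T})$.*

*(c) For $K$ arms and $W\ge(\log T)^C$,*
$$\mathfrak R_T^{(p)}(B,W)=\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{KT}+T\Big(\frac{1+K/W}B\Big)^{1/p}\Big\}\Big).$$

*In all the upper bounds, the boundaries are independent of the rewards.*

**Corollary 3.2 (Cubes).** *On $[0,1]^d$ with the sup norm,*
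$$T\Psi_p\asymp_d T^{\frac{d+1}{d+2}}+TB^{-1/p}+T(BW)^{-1/d}.$$
*If $d>p$, then $\Gamma_T$ may be replaced by $\exp(C_d(\log\log T)^2)$ in Theorem 3.1(b).*

Setting each term equal to the unconstrained regret gives the batch complexity.

**Corollary 3.3 (Batch complexity for near-optimal regret).** *The last two rows below give the number of batches that is necessary and sufficient for near-optimal regret. For $K\le T^{0.99}$ arms and $W\ge(\log T)^C$, logarithmic factors are ignored. For $[0,1]^d$ and $W\ge\Gamma_T$, factors $T^{o(1)}$ are ignored.*

| Rewards and boundaries | $K$ arms | $[0,1]^d$ |
|---|---|---|
| Stochastic (Huang et al.; Lyu and Huang) | $1+K/W$ | $1+T^{d/(d+2)}/W$ |
| Adversarial, random or adaptive | $\sqrt{T/K}+\sqrt{KT}/W$ | $T^{1/(d+2)}+T^{d/(d+2)}/W$ |
| Adversarial, deterministic | $T/K+T/W$ | $T^{2/(d+2)}+T^{d/(d+2)}/W$ |

## 4 Lower bounds

### 4.1 A hard family with changing signs

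Fix $0<s\le1$ and points $x_1,\dots,x_K$ at mutual distance at least $s$, where $K=N(s)\ge2$. Put $\varphi_v(x)=(s/2-\mathsf d(x,x_v))_+$. At each point, at most one $\varphi_v$ is positive.

Divide the rounds into $n$ consecutive blocks. In block $j$, use the noiseless reward
$$f_t=\tfrac12+\sum_{v=1}^K\zeta_{j,v}\varphi_v,\qquad \zeta_{j,v}\in\{-1,1\}.\tag{1}$$
These functions take values in $[0,1]$. They are one-Lipschitz, because $\varphi_v(x)+\varphi_{v'}(y)\le\mathsf d(x,y)$ whenever $v\ne v'$ and both terms are positive.

Under $P_0$, all signs are independent and uniform. Under $P_v$, the signs of region $v$ instead have mean $\beta\le1/4$.

### 4.2 A regret lower bound at one scale

**Lemma 4.1.** *If $W\ge\log_2T$, then for every $0<s\le1$,*
$$\mathfrak R_T^{(p)}(B,W)\ge csT\min\Big\{1,\Big(\frac{1+N(s)/W}B\Big)^{1/p}\Big\}.$$

*Proof sketch.* Put $\kappa=\min\{1,6W/K\}$. Each block contributes at most $\beta^2\kappa$ to the average divergence between the laws of the learner's state under $P_0$ and $P_v$. So the favored region stays hidden for $n\asymp1/(\beta^2\kappa)$ blocks. The learner can exploit the signs only in blocks that contain a batch boundary, which form a fraction $B/n$. Its regret is thus of order $sT(\beta-CB/n)$, and we take $\beta\asymp1/(B\kappa)$. If the boundaries are deterministic, we align the blocks with them and take $\beta\asymp(B\kappa)^{-1/2}$. ∎

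Appendix A gives the proof, adds the statistical term, and completes Theorem 3.1(a).

## 5 Upper bounds

Fix $p$ and put $\ell=\lceil\log^3T\rceil$. By randomized rounding, we may assume that the reward of $x$ in round $t$ is $\mathbf 1\{U_t\le f_t(x)\}$, with independent uniform variables $U_t$. For a distribution $\pi$, let $f_t(\pi)$ be the mean of $f_t$ under $\pi$.

### 5.1 Slowly changing routines

**Definition 5.1 (Routine).** A routine with horizon $n$ and call rate $\rho$ has a finite state, which may be initialized at random. In round $t$, the state determines a finitely supported distribution $\pi_t$. The routine is *called* with probability $\rho$, independently across rounds and independently of its coins and the variables $U_t$. When called, it uses fresh coins to draw an action from $\pi_t$ and sees the reward. In either case it then updates its state.

The routine *obeys a schedule* $(\lambda_t)_{t<n}$ of deterministic numbers in $[0,\infty]$ if, on every path,
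$$e^{-\lambda_t}\pi_t\le\pi_{t+1}\le e^{\lambda_t}\pi_t\quad\text{pointwise}.$$
The value $\lambda_t=\infty$ imposes no constraint. The *cost* of the schedule is $\sum_t\min\{1,\lambda_t\}$ if $p=1$, and $\#\{t:\lambda_t>0\}$ if $p=2$.

Both costs are subadditive. Section 6 converts a schedule into a number of batches proportional to its cost.

**Definition 5.2 (Complexity).** A *cell* is a nonempty finite subset of $\mathcal X$. A collection of cells has complexity $(Q,\Lambda,V,\delta)$ if the following holds for all $n\le T$, $R>0$ and $Qn/R^2\le\rho\le1$.

There is one schedule of cost at most $\Lambda(n/R)^p$. For every cell $P$ in the collection, there is a routine with horizon $n$, call rate $\rho$, at most $V$ bits of state and actions in $P$, which obeys this schedule. For every instance and every $x\in P$, with probability at least $1-\delta$,
$$\max_{t\le n}\sum_{t'\le t}\big(f_{t'}(x)-f_{t'}(\pi_{t'})\big)\le R.$$

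Singletons have complexity $(1,0,0,0)$. Because the schedule is common to all cells, routines that run in parallel can share their batch boundaries.

### 5.2 Merging cells in groups

**Lemma 5.3 (Merging).** *Let $\mathcal P'$ have complexity $(Q',\Lambda',V',\delta')$ with $Q'\ge1$. Suppose that each cell of $\mathcal P$ has diameter at most $s\le1$ and is a union of $GK$ cells of $\mathcal P'$, with repetitions allowed. Then $\mathcal P$ has complexity*
$$Q=\ell^{22}GKQ',\qquad\Lambda=\ell^{22}K(\Lambda'+s^p),\qquad V=\ell^{22}G(V'+1),\qquad\delta=T^4(\delta'+e^{-\ell}).$$

The factor $G$ multiplies memory but not schedule cost, and $K$ does the reverse. This is the source of the trade-off.

**Construction.** Fix $n,R,\rho$ and a cell $P$. If $R\ge sn$, play a fixed point of $P$. Otherwise divide its $GK$ *children* into $G$ groups, with labels $1,\dots,K$ in each group. Put
$$\gamma=\frac1{36\ell^4},\qquad R_i=(1-\gamma/2)^isn,$$
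and let $J$ be the least integer with $R_J\le R/2$. Let $\theta^0_t$ be a fixed point of $P$. For $i=1,\dots,J$, *layer* $i$ turns the baseline distribution $\theta_t=\theta_t^{i-1}$ into $\theta^i_t$. All layers run simultaneously, as follows.

*Time scales.* In layer $i$, choose a power of two $L_0$ such that $u:=16sL_0$ satisfies
$$\frac{R_{i-1}}{2K\ell^6}<u\le\frac{R_{i-1}}{K\ell^6}.\tag{2}$$
Divide time into *epochs* of length $L_0$. The layer has one *scale* for each integer $h\ge0$ with $2^hL_0\le n/K$. At scale $h$, put
$$L=2^hL_0,\qquad m=2^{-h}L_0,\qquad\eta=2^{-h}/8,\qquad\alpha=\ell^2Q'L/u^2.$$
Divide time into *windows* of length $L$ and into *steps* of length $m$. The horizon may cut the last window short.

*Channels.* At each scale, every group has $\ell$ *slots*. Each slot has a challenger channel and a reference channel. When the routine is called, it selects at most one channel, each with probability $\alpha/\rho$. So each channel is used with probability $\alpha$ per round. If no channel is selected, the routine plays from $\theta^J_t$ and ignores the reward. A slot with no running test plays from $\theta_t$ on both channels.

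*Tests.* A test of a child occupies one slot for one window. It starts a fresh routine for that child, with horizon $L$, call rate $\alpha$ and regret target $u$. Let $\sigma_t$ be that routine's distribution. The challenger channel calls this routine, and the reference channel plays from $\theta_t$. Put
$$\xi_t=\frac{Y_t}\alpha\big(\mathbf 1\{\text{challenger channel}\}-\mathbf 1\{\text{reference channel}\}\big).$$

The test has a *stake* $w$, initially $e^{-\ell}$. At the end of each step it computes $z=u^{-1}\sum_{t\in\text{step}}\xi_t$, replaces $z$ by zero if $|z|>\eta$, and updates
$$w\leftarrow w\exp(z-3\eta^2).\tag{3}$$
At the end of each epoch, it stops and *wins* if $w\ge1/2$. It stops without winning if $w\le e^{-2\ell^2}$, or if the window ends with no win.

*Pools.* At each scale, every group keeps a pool of entries, each with a label and a count of wins. Every window begins by adding an entry with a uniformly random label and count zero, in slot $0$. An entry with count $j\ge1$ uses slot $1+\lfloor\log_2j\rfloor$. Each entry tests its child during the window.

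After the counts are updated, we simultaneously delete every entry whose count is zero, and every entry for which some younger entry has at least half its count. Among the survivors, counts more than double with age. Hence they occupy distinct slots, in order of age.

*Output.* Let $S_g$ be the number of completed windows at this scale in which group $g$ had a win. Put $v_g=2^{S_g}/\sum_{g'}2^{S_{g'}}$. Give a running test $e$ of group $g$ the weight $c_{e,t}=v_gw_{e,t}/\ell$, and set
$$\theta^i_t=\theta_t+\frac1\ell\sum_h\ \sum_{e\text{ running at scale }h}c_{e,t}(\sigma_{e,t}-\theta_t).\tag{4}$$

Playing from a baseline does not call the routines that appear in it. Thus no layer affects the layers below it.

*Proof sketch of Lemma 5.3.* A test earns about $u$ times the increase in its stake. So a win earns order $u$, while a failure costs almost nothing. If the baseline has regret $D$, then the comparator's child would win in about $D/u$ windows. The pools collect a comparable number of wins, apart from about $K$ missed windows. This gives the recursion $D\mapsto(1-\gamma)D+2K\ell u$. Early layers have large regret, but they need little accuracy and are sampled rarely. Appendix B gives the proof. ∎

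### 5.3 Hierarchical construction

Applying Lemma 5.3 along a chain of nets gives the following bound.

**Lemma 5.4 (Hierarchical upper bound).** *Let $1\le k\le\log T$ and $0<r_0\le r_1\le\dots\le r_k=1$. If $W\ge\ell^{23k}$, then*
$$\mathfrak R^{(p)}_T(B,W)\le Tr_0+\ell^{Ck}\Big[\sqrt{N(r_0)T}+T\max_{1\le j\le k}r_j\Big(\frac{1+N(r_{j-1})/W}B\Big)^{1/p}\Big].$$

Appendix C proves this lemma and selects the radii.

### 5.4 Comparison with the finite-arm guarantee

On $[0,1]^d$, applying Theorem 3.1(c) to the best grid gives a joint term $T(BW)^{-1/(d+p)}$. The hierarchy lowers it to $T(BW)^{-1/d}$, up to a factor $T^{o(1)}$. Relative to the unconstrained regret, this is a penalty of $(T^{d/(d+2)}/(BW))^{1/d}$. For stochastic rewards, Lyu and Huang (2026) obtain the same ratio with exponent $1/(d(d+3))$. The two models therefore share a threshold, but the adversarial penalty below it is much steeper.

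## 6 Random batch boundaries

**Lemma 6.1 (From schedules to batches).** *Consider a $V$-bit routine with horizon $T$ and call rate $1/2$, obeying a schedule of cost $H$. There is a policy with $4V$ bits and at most $16H+2$ batches such that $\mathbb Ef_t(A_t)=\mathbb Ef_t(\pi_t)$ for every instance and every $t$. Its boundaries depend only on the seed, and they are deterministic if $p=2$.*

*Proof.* Let $p=1$. Greedily divide time into maximal segments $[a,b]$ with $\Sigma:=\sum_{t=a}^{b-1}\lambda_t\le1/8$. Every segment except the last has $\sum_{t=a}^b\min\{1,\lambda_t\}>1/8$, so there are at most $8H+1$ segments.

If $\Sigma=0$, the segment is one batch, with $q_t=\pi_a$. Otherwise use the seed to choose $\tau\in[a,b-1]$ with probability $\lambda_\tau/\Sigma$. Split the segment into two batches after round $\tau$, and put
$$q_t=\pi_a+\mathbf 1\{t>\tau\}\frac{\Sigma}{\lambda_\tau}(\pi_{\tau+1}-\pi_\tau).\tag{5}$$
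This has total mass one. Since $\pi_{\tau+1}-\pi_\tau\ge-\lambda_\tau\pi_\tau$,
$$q_t\ge\pi_a-\pi_\tau/8\ge\big(e^{-1/8}-e^{1/8}/8\big)\pi_t\ge\pi_t/2 .$$
So $q_t$ is a distribution, and it is known at the start of its batch. The policy draws that batch's actions independently from it.

After round $t$, the policy declares a call with probability $\pi_t(A_t)/(2q_t(A_t))$. On a call, it draws the routine's coins conditionally on their producing $A_t$, and passes on the reward. Otherwise it performs the routine's update without a call. It stores the routine's current state and its states for rounds $a$, $\tau$ and $\tau+1$.

Condition on all the split points and on the past. A call with action $x$ then has probability $\pi_t(x)/2$, exactly as in Definition 5.1. Thus the routine's state sequence has its original law and is independent of the split points. Averaging (5) over $\tau$ gives
$$\mathbb Eq_t=\mathbb E\pi_a+\sum_{t'=a}^{t-1}\mathbb E(\pi_{t'+1}-\pi_{t'})=\mathbb E\pi_t.$$
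The claim follows because $f_t$ is fixed in advance.

For $p=2$, place a boundary after every round with $\lambda_t>0$, and use the same simulation with $q_t=\pi_t$. ∎

## 7 Conclusion

Against an oblivious adversary, packing numbers determine the joint cost of limited memory and limited batching. At each spatial scale, memory and batches are interchangeable until there is about one bit per region. Beyond that point, only more batches help.

Our bounds are tight up to logarithms for finite arms, but a subpolynomial gap remains for general spaces. We do not know whether it can be removed. Adaptive adversaries and bounds that depend on the zooming dimension are not treated here.

## Appendix A. Lower-bound proofs

Our distributions over instances do not depend on the seed, so we may fix it. We use one consequence of Pinsker's and Jensen's inequalities twice. If $F_1,\dots,F_K\ge0$ satisfy $\sum_vF_v\le1$, and $K^{-1}\sum_v\mathrm{KL}(P_0\|P_v)\le1/8$, then
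$$\frac1K\sum_v\mathbb E_vF_v\le\frac1K+\frac14\le\frac34.\tag{6}$$

**Proof of Lemma 4.1.** Use the family (1). Let $Z_j$ be the policy's configuration before block $j$. It consists of the current state and the index, starting time and starting state of the batch that contains the next round. It takes at most $2^{2W}T^2\le2^{4W}$ values, and $Z_{j+1}$ is a function of $Z_j$ and the sign vector $\zeta_j$.

*Divergence.* Fix a value of $Z_j$ and put $\mu_v=\mathbb E_0[\zeta_{j,v}\mid Z_{j+1}]$. The likelihood ratio of $Z_{j+1}$ under $P_v$ against $P_0$ is $1+\beta\mu_v$. We have $\mathbb E_0\mu_v=0$, and $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$. So the conditional divergence is at most $\beta^2\mathbb E_0\mu_v^2$.

Under $P_0$, Pinsker's inequality and independence of the signs give
$$\tfrac12\sum_v\mathbb E_0\mu_v^2\le\sum_vI(\zeta_{j,v};Z_{j+1})\le I(\zeta_j;Z_{j+1})\le4W\log2 .$$
Also $|\mu_v|\le1$. With $\kappa=\min\{1,6W/K\}$, the chain rule shows that the laws of $(Z_1,\dots,Z_n)$ satisfy
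$$\frac1K\sum_v\mathrm{KL}(P_0\|P_v)\le n\beta^2\kappa .$$

*Regret.* Call a block *intact* if it lies within one batch. The configuration $Z_j$ determines whether block $j$ is intact, and if so it determines the block's actions. Under $P_v$, each such action has conditional expected reward $1/2+\beta\varphi_v(A_t)$. Every other action earns at most $1/2+s/2$. The point $x_v$ earns $1/2+\beta s/2$ in expectation.

Apply (6) to $F_v=\frac2{sT}\sum\varphi_v(A_t)$, where the sum is over rounds in intact blocks. Suppose that $n\beta^2\kappa\le1/8$, and that at most a fraction $y$ of the rounds lie outside intact blocks. Then
$$\frac1K\sum_v\mathbb E_v\mathrm{Reg}_T\ge\frac{sT}2\Big(\frac\beta4-y\Big).$$

For $p=2$, let the blocks be the batches, so that $y=0$. Take $\beta=\min\{1/4,(8B\kappa)^{-1/2}\}$.

For $p=1$, take $\beta=\min\{1/4,1/(256B\kappa)\}$ and $n=\min\{T,\lfloor1/(8\beta^2\kappa)\rfloor\}$, with blocks as equal as possible. If $n=T$, then $y=0$. Otherwise $n\ge1/(16\beta^2\kappa)\ge16B/\beta$, so $y\le2B/n\le\beta/8$.

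In both cases the regret is at least $sT\beta/16$. Since $1/\kappa\ge(1+K/W)/7$, the lemma follows. ∎

**Proof of Theorem 3.1(a).** Consider stationary Bernoulli rewards, with mean $1/2$ under $P_0$ and mean $1/2+\beta\varphi_v$ under $P_v$. Take $\beta=\min\{1/2,\sqrt{K/(8Ts^2)}\}$.

For $0\le y\le1/4$ we have $\mathrm{KL}(\mathrm{Ber}(1/2)\|\mathrm{Ber}(1/2+y))\le4y^2$. Hence the laws of the full history satisfy $\sum_v\mathrm{KL}(P_0\|P_v)\le T\beta^2s^2\le K/8$. By (6), with $F_v$ now summed over all rounds, the average regret is at least
$$\beta sT/8\ge cT\min\{s,\sqrt{N(s)/T}\}.$$
Combine this with Lemma 4.1, using $\min\{s,a+b\}\le\min\{s,a\}+\min\{s,b\}$, and take the supremum over $s$. ∎

## Appendix B. Proof of the merging lemma

The case $R\ge sn$ is immediate, so assume $R<sn$. Inequalities that compare a constant with a power of $\ell$ hold because $T\ge T_0$.

### B.1 Parameters and resources

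From $Qn\le\rho R^2\le R^2$ we get $R\ge1$ and $GK\le Q\le T$. Therefore $J\le\ell^5$. Every layer has $R_{i-1}>R/2$, so (2) gives
$$u\ge\frac R{4K\ell^6},\qquad L_0\le\frac nK,\qquad m=\frac{L_0^2}L\ge\frac{Ku^2}{256n}\ge\frac{Q}{4096\,\ell^{12}K}\ge1.\tag{7}$$
Thus all the lengths are integer powers of two. Each layer has at most $\ell/2$ scales, and there are at most $\ell^6$ pairs of a layer and a scale.

**Channels.** Let $\mu_i$ be the probability that a call selects a channel of layer $i$. The window lengths of a layer sum to at most $2n/K$. Using (2) and $\rho\ge Qn/R^2$,
$$\mu_i\le\frac{4\ell^3GQ'n}{\rho Ku^2}\le16\ell^{-7}\Big(\frac R{R_{i-1}}\Big)^2\le32\ell^{-7}\frac R{R_{i-1}}.\tag{8}$$
Hence $\sum_i\mu_i\le64\ell^{-2}\le1$, and the selection rule is well defined. Also $Q'L/u^2\le\alpha\le1$, so the children's routines exist.

**Memory.** A stake is determined by the time and by an integer of absolute value at most $T$. Each slot stores this integer, the integer sum for the current step, a label, a count, a status and the child's state. Each group also stores $S_g$. The total is at most $\ell^9G(V'+1)$ bits.

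**Schedule.** Update (3) changes $\log w$ by at most $2\eta$ per step, and so by at most $1/4$ per epoch. Every running stake is therefore below one. It follows that $\sum_ec_{e,t}\le1$ at each scale, and that the tests have total weight $\Omega\le1/2$ in (4).

For each layer and scale, define a schedule as follows. It is infinite at the ends of epochs. Elsewhere it equals the children's common schedule, plus $2\eta$ at the end of each step.

Within an epoch, the running tests and the weights $v_g$ are fixed. The baseline's coefficient $1-\Omega$ changes by no larger a factor than $\Omega$ does, since $|d\log(1-\Omega)/d\log\Omega|\le1$. By induction over the layers, every $\theta^i$ obeys the sum of these schedules. So does $\pi_t$, which is a mixture with fixed weights of baselines and children's distributions. This sum does not depend on the cell $P$.

For one layer and scale, (7) bounds the children's contribution to the cost by
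$$\frac{2n}L\Lambda'\Big(\frac Lu\Big)^p\le32\ell^{12}K\Lambda'(n/R)^p .$$
The ends of steps and epochs contribute at most
$$\frac n{L_0}+\frac{2\eta n}m\le80\ell^6Ks\frac nR\quad(p=1),\qquad\qquad\frac nm\le4096\,\ell^{12}Ks^2\frac{n^2}{R^2}\quad(p=2).$$
Summing over layers and scales gives a cost of at most $\Lambda(n/R)^p$.

### B.2 Pools collect wins

**Lemma B.1.** *Consider one pool over $b_0\le T$ windows. Suppose that the outcome of a test is a fixed function of its window, slot and label. Let $\mathcal W$ be the set of windows in which a fixed label $j^\star$ would win in every slot. Let $S$ be the number of windows in which the pool has a win. With probability at least $1-Te^{-\ell}$ over the random labels,*
$$|\mathcal W|\le3S+K\ell .$$

*Proof.* An entry's slots, outcomes and deletion time do not depend on older entries. Call $b\in\mathcal W$ *safe* if an entry created in window $b$ with label $j^\star$ would survive through window $b_0$. Whether $b$ is safe depends only on the labels drawn after window $b$.

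Suppose that $b\in\mathcal W$ is unsafe, and that its hypothetical entry would be deleted after window $b'$. Its count would then be at least $|\mathcal W\cap[b,b']|\ge1$. So some younger entry has at least half this count, and that entry also exists in the actual run. Hence $[b,b']$ contains at least $|\mathcal W\cap[b,b']|/2$ windows with an actual win.

Take this interval for the first unsafe window, then for the first unsafe window beyond it, and so on. These disjoint intervals cover all unsafe windows, so there are at most $2S$ unsafe windows.

Now reveal the labels in reverse time order. When a window is reached, its safety is already known and its label is still uniform. A given run of $K\ell$ successive safe windows therefore misses $j^\star$ with probability at most $e^{-\ell}$. By a union bound, no such run exists, except with probability $Te^{-\ell}$.

In that case, fewer than $K\ell$ safe windows precede the earliest safe window that draws $j^\star$. If there is no such window, there are fewer than $K\ell$ safe windows in all. From that window onward, every window of $\mathcal W$ has an actual win. So there are at most $K\ell+S$ safe windows. ∎

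### B.3 Tests

Fix a comparator $x\in P$. Let it lie in the child with label $j^\star$ in group $g^\star$.

Give every slot its own independent coins. For each window, slot and label, consider the *potential test* that would run there using these coins, continued to the end of the window. Each actual test agrees with one potential test until it stops.

Let $\mathbb E_t$ denote conditional expectation at the start of round $t$. For every potential test,
$$\mathbb E_t\xi_t=a_t:=f_t(\sigma_t)-f_t(\theta_t)\in[-s,s],\qquad|\xi_t|\le1/\alpha,\qquad\mathbb E_t\xi_t^2\le2/\alpha .$$

We use the following standard bound. For adapted variables with $|X_t|\le1$, with probability at least $1-e^{-\ell}$,
$$\sum_{t'\le t}(X_{t'}-\mathbb E_{t'}X_{t'})\le\sum_{t'\le t}\mathbb E_{t'}X_{t'}^2+\ell\qquad\text{for all }t.\tag{9}$$
It follows from $e^y\le1+y+y^2$ for $|y|\le1$ and the maximal inequality for nonnegative supermartingales.

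Let $\mathcal E$ be the event that the following hold in every layer and scale.

1. In every potential test of child $(g^\star,j^\star)$, the child's routine has regret at most $u$ against $x$ on every prefix of the window.
2. For every potential test, (9) holds for $X_t=\pm s\alpha\xi_t/4$ on each step, and for $X_t=\pm\xi_t/u$ on the window.
3. Inequality (9) holds on $[1,n]$ for $X_t=\sum_ec_{e,t}\xi_{e,t}/u$, summed over the running tests.
4. The conclusion of Lemma B.1 holds for group $g^\star$ and every number of completed windows.

The variables in items 2 and 3 are bounded by one, since $\alpha u\ge\ell^2/16\ge1$.

For item 4, condition on all randomness except this pool's labels. The baseline and all potential tests are then fixed, because these labels affect neither the channel selections nor the lower layers. So Lemma B.1 applies.

A union bound gives
$$\mathbb P(\mathcal E^c)\le\ell^6\big(T\ell\delta'+(4T^3\ell+1+T^2)e^{-\ell}\big)\le T^4(\delta'+e^{-\ell}).$$
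We work on $\mathcal E$ from now on.

Fix a layer, and put $D(I)=\sum_{t\in I}(f_t(x)-f_t(\theta_t))$. The complete windows of all its scales form a dyadic family. Call a window $I$ *good* if $D(I)\ge3\ell u$ and no proper subwindow has this property.

**Lemma B.2.** *On $\mathcal E$, the following hold.*

*(a) No test replaces $z$ by zero.*

*(b) In a good window, a test of child $(g^\star,j^\star)$ wins in every slot.*

*(c) Every test has $\sum a_t\ge-3\ell^2u$ on every prefix of its running time.*

*Proof.* We have $s^2\alpha m=\ell^2Q'/256\ge8\ell$. So item 2 gives, on each step,
$$\Big|\sum(\xi_t-a_t)\Big|\le\frac{sm}2+\frac{4\ell}{s\alpha}\le sm .$$
Hence $|z|\le2sm/u=\eta$, which proves (a).

Over a window, the second moments of $\xi_t/u$ sum to at most $2L/(\alpha u^2)\le1$. The penalties in (3) sum to at most $3\cdot4^h\eta^2<1$. By item 2, at the end of every step,
$$\Big|\log w+\ell-\frac1u\sum a_t\Big|\le\ell+2,\tag{10}$$
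where the sum runs from the start of the window.

Let $I$ be good, and let $I'$ be a nonempty prefix made of whole epochs. Then $I\setminus I'$ is a disjoint union of at most $\ell/2$ proper subwindows. So $D(I')\ge-\tfrac32\ell^2u$. By item 1 and (10), at the end of $I'$,
$$\log w\ge D(I')/u-2\ell-3>-2\ell^2 .$$
Thus the test never stops at the lower threshold. For $I'=I$, the same bound gives $\log w\ge\ell-3>0$, so the test has won by then. This proves (b).

At the start of any epoch in which a test runs, $\log w>-2\ell^2$. By (10), $\sum a_t\ge-(2\ell^2+2)u$ at that time. The epoch lowers this sum by at most $sL_0\le u$, which proves (c). ∎

### B.4 One layer reduces regret

**Lemma B.3.** *Let $D_i(t)=\sum_{t'\le t}(f_{t'}(x)-f_{t'}(\theta^i_{t'}))$. On $\mathcal E$, for every layer $i$ and every $t\le n$,*
$$D_i(t)\le(1-\gamma)D_{i-1}(t)+2K\ell u .$$

*Proof.* Let $\nu_h$ be the number of good windows of scale $h$ inside $[1,t]$, and put $\nu=\sum_h\nu_h$.

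*Large regret gives many good windows.* Write $[1,t]$ as a disjoint union of at most $2K+\ell/2$ windows and a remainder shorter than an epoch. Repeatedly halve any piece that properly contains a good window. There are at most $\nu\ell/2$ halvings.

Each final piece is good or contains no good window. A piece of the second kind has $D<3\ell u$. A good window is longer than an epoch, so it has two halves, and hence $D<6\ell u$. Therefore
$$D_{i-1}(t)\le6\ell u\,(2K+\ell/2+\nu\ell/2)+u\le4\ell^2u(\nu+K).\tag{11}$$

*Wins earn reward.* Let $E_h(t)=\sum_{t'\le t}\sum_ec_{e,t'}a_{e,t'}$, summed over the running tests at scale $h$. In each round at most one $\xi_{e,t}$ is nonzero. So over one step, the second moments of the variables in item 3 sum to at most
$$\sum_ec_e^2\,\frac{2m}{\alpha u^2}\le\eta^2\sum_ec_e .$$
An incomplete step contributes at least $-u$ to $E_h(t)$. Item 3 and Lemma B.2(a) now give
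$$\frac{E_h(t)}u\ge\sum_{\text{complete steps}}\ \sum_ec_e(z_e-\eta^2)-\ell-1.$$

For $|z|\le\eta\le1/8$, we have $e^{z-3\eta^2}-1\le z-\eta^2$. So $w(z-\eta^2)$ is at least the change in the stake. Telescoping, a test of group $g$ contributes at least
$$\frac{v_g}\ell\Big(\tfrac12\mathbf 1\{\text{it has won}\}-e^{-\ell}\Big).$$
Let $\chi_{g,b}$ indicate that group $g$ had a win in window $b$. Since $Te^{-\ell}\le1$,
$$\frac{E_h(t)}u\ge\frac1{2\ell}\sum_b\sum_gv_{g,b}\chi_{g,b}-\ell-2,$$
where $b$ ranges over the windows completed by time $t$.

*The weights follow the best group.* Window $b$ multiplies $\sum_g2^{S_g}$ by $1+\sum_gv_{g,b}\chi_{g,b}$. Hence
$$\sum_b\sum_gv_{g,b}\chi_{g,b}\ge S_{g^\star}\log2-\log G .$$
Item 4 and Lemma B.2(b) give $S_{g^\star}\ge(\nu_h-K\ell)/3$. Using $\log G\le\ell$ and $(\log2)/6>1/9$, we obtain
$$\frac{E_h(t)}u\ge\frac{\nu_h}{9\ell}-2K\ell .$$

By (4),
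$$D_i(t)=D_{i-1}(t)-\frac1\ell\sum_hE_h(t)\le D_{i-1}(t)-\frac{u\nu}{9\ell^2}+K\ell u .$$
Substituting the lower bound on $\nu$ from (11) proves the lemma. ∎

### B.5 Completing the proof of Lemma 5.3

We have $D_0(t)\le sn=R_0$. By (2), $2K\ell u\le\gamma R_{i-1}/2$. So Lemma B.3 gives $D_i(t)\le R_i$ for all $i$ and $t$, by induction.

It remains to pay for the channels. Suppose first that every channel played its baseline. By (8), the regret of $\pi$ on any prefix would be at most
$$R_J+\sum_i\mu_iR_{i-1}\le\frac R2+\frac{32R}{\ell^2}.$$

By Lemma B.2(c), the challenger channel of each test adds at most $(\alpha/\rho)\,3\ell^2u$ to this regret. One layer and scale has at most $2nG\ell/L$ tests. By (7), together they add at most
$$\frac{6\ell^5GQ'n}{\rho u}\le\frac{24\ell^{11}GKQ'n}{\rho R}\le24\ell^{-11}R .$$
Summing over at most $\ell^6$ layers and scales, the regret on every prefix is at most $R$ on $\mathcal E$. Together with Section B.1, this proves the lemma. ∎

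## Appendix C. Proof of the upper bound and consequences

### C.1 Proof of Lemma 5.4

For $B\le3$, the term $j=k$ makes the bound exceed $T$. So assume $B\ge4$, and put
$$G=\min\{N(r_0),\lfloor W/\ell^{23k}\rfloor\}\ge1 .$$
Recall that a largest $r$-separated set is an $r$-cover.

**The hierarchy.** Level $0$ consists of the $n_0=N(r_0)$ singletons of a largest $r_0$-separated set. For $1\le j<k$, build level $j$ from the $n_{j-1}$ cells of level $j-1$ as follows.

Choose a point in each cell, and assign the cell to a nearest member of a largest $r_j$-separated set. Split each resulting class into lists of
$$K_j=\Big\lceil\frac{n_{j-1}}{N(r_j)+G}\Big\rceil$$
cells, padding its last list by repetition. The unions of these lists are the $n_j$ cells of level $j$.

Each class needs at most $K_j-1$ repetitions. Hence
$$n_jK_j\le2n_{j-1},\qquad n_j\le2(N(r_j)+G).$$
Also $n_j\ge G/2$ for every $j$. Indeed $n_0\ge G$; if $K_j=1$ then $n_j=n_{j-1}$; and otherwise $n_j\ge n_{j-1}/K_j\ge G/2$.

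The diameter of a level-$j$ cell is at most $2r_j$ plus twice the largest diameter at level $j-1$. By induction it is at most $s_j:=\min\{1,4^jr_j\}$.

Level $k$ is a single cell, with $s_k=1$. It merges all cells of level $k-1$ in $G$ groups of size $K_k=\lceil n_{k-1}/G\rceil\le3n_{k-1}/G$, again with padding. Consequently,
$$G\prod_{i=j}^kK_i\le3^kn_{j-1}\qquad(1\le j\le k).$$

**Complexity of the root.** Apply Lemma 5.3 with one group at each level below $k$, and with $G$ groups at level $k$. The resulting parameters satisfy
$$Q\le\ell^{23k}N(r_0),\qquad\Lambda\le\ell^{23k}\max_jr_j^p\big(1+N(r_{j-1})/G\big),$$
$$4V\le\ell^{23k}G\le W,\qquad\delta\le(2T^4)^ke^{-\ell}\le1/T .$$
The last inequality uses $k\le\log T$ and $\ell\ge\log^3T$. By the choice of $G$,
$$1+N(r_{j-1})/G\le2\ell^{23k}\big(1+N(r_{j-1})/W\big).$$

**The policy.** Take the root's routine with $n=T$, $\rho=1/2$ and
$$R=\max\big\{\sqrt{2QT},\ T(32\Lambda/B)^{1/p}\big\}.$$
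Its schedule has cost at most $B/32$. Lemma 6.1 gives a policy with at most $W$ bits and at most $B/2+2\le B$ batches.

The best action is fixed by the instance, and it lies within $r_0$ of a point of the root cell. So the expected regret is at most $Tr_0+R+\delta T$, which proves the lemma. ∎

### C.2 Proof of Theorem 3.1(b) and (c)

Put $\varepsilon=2\Psi_p$. Taking $s=1$ in the definition of $\Psi_p$ shows that $\varepsilon\ge T^{-1/2}$. If $\varepsilon\ge1$, any fixed action suffices.

Otherwise, every $s\in[\varepsilon,1]$ exceeds $\Psi_p$. The definition of $\Psi_p$ then forces
$$\sqrt{N(s)/T}+s\Big(\frac{1+N(s)/W}B\Big)^{1/p}\le\Psi_p .$$
Apply Lemma 5.4 with $r_j=\varepsilon^{1-j/k}$. Since $r_j\le T^{1/k}r_{j-1}$, this proves the first claim of (b). The second follows with $k=\lceil\sqrt{\log T/\log\log T}\,\rceil$.

For $K$ arms, $N(s)=K$ for all $s\le1$. Lemma 5.4 with $k=1$ and $r_0=1/T$, together with the trivial bound $T$, gives the upper bound in (c). The lower bound is (a). ∎

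### C.3 Proof of Corollary 3.2

Here $N(s)\asymp_ds^{-d}$. So $\Psi_p$ is comparable to the sum of the suprema, over $0<s\le1$, of
$$\min\{s,\ s^{-d/2}T^{-1/2}\},\qquad sB^{-1/p},\qquad\min\{s,\ s^{1-d/p}(BW)^{-1/p}\}.$$
The first two suprema are $T^{-1/(d+2)}$ and $B^{-1/p}$. The third is $(BW)^{-1/d}$ when $d\ge p$. When $d<p$, both the third supremum and $(BW)^{-1/d}$ are at most $B^{-1/p}$. This proves the formula.

Now let $d>p$, and put $\varepsilon=\max\{T^{-1/(d+2)},B^{-1/p},(BW)^{-1/d}\}$. Define
$$r_0=\varepsilon,\qquad r_j=\min\{1,\ 2\varepsilon(r_{j-1}/\varepsilon)^{d/p}\}.$$
The ratio $r_j/\varepsilon$ grows doubly exponentially, so $r_k=1$ for some $k=O_d(\log\log T)$. Moreover,
$$\frac{r_j^p}B\le\varepsilon^p,\qquad\frac{r_j^p\,r_{j-1}^{-d}}{BW}\le\frac{2^p\varepsilon^{p-d}}{BW}\le(2\varepsilon)^p .$$
Lemma 5.4 gives regret $O_d(\ell^{Ck}T\varepsilon)$ whenever $W\ge\ell^{23k}$. Since $\ell^{Ck}\le\exp(C_d(\log\log T)^2)$, the corollary follows. ∎
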